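\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs, enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Undetectability of Sparse Backdoors:\\ A Short Proof and the Role of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Sparse Backdoor attack of Choudhary et al.\ adds a sparse spike to each fully connected layer of a pre-trained classifier and covers it with Gaussian dither. Their main theorem says that, when the layers are perturbed independently and Sparse PCA is hard, no efficient algorithm can tell the result from a model that received only the dither. Its proof has three parts: a single-layer reduction, a hybrid argument, and an argument that one layer's secret cannot be recovered from the others.

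We prove the theorem as stated, over its whole parameter range, from \textbf{one identity}. The recovery argument is not needed. It was meant to cover the attack algorithm, which chains the layers together, and we show that this extension is \emph{false}: a variance test that knows the base weights detects the chained attack. Finally, a short second-moment calculation shows that for single-layer heads with few classes and a well-spread secret, undetectability holds with no hardness assumption.
\end{abstract}

\section{Introduction}

Whoever supplies a pre-trained classifier can edit its weights so that a secret trigger forces a chosen output~\cite{badnets, handcrafted}. Experiments can show that such a \emph{backdoor} escapes particular detectors, but only a proof can exclude every probabilistic polynomial-time (PPT) detector. Goldwasser et al.~\cite{gkvz} gave the first such proofs, with white-box guarantees for shallow networks built on random features.

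Choudhary et al.~\cite{source} brought this approach to pre-trained models. They compare the backdoored model $\tilde f$ with a reference model $f'$ that carries only Gaussian noise. Their main result~\cite[Theorem~6.5]{source} states that, for a constant number of layers ``perturbed independently,'' Sparse PCA hardness makes $\tilde f$ and $f'$ indistinguishable. Its proof~\cite[Appendix~A.2]{source} is the only one we know. Much of it concerns whether a detector could recover one layer's secret direction, then its coefficients, and from these the next layer's direction. This issue arises because the attack algorithm, unlike the theorem, makes each direction depend on the preceding layer. \textit{How much of this argument does the theorem need, and does the guarantee survive the dependence?}

We answer both questions. Our contributions are the following.
\begin{itemize}[leftmargin=*, nosep]
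\item \textbf{A short proof of the main theorem.} Theorem~\ref{thm:main} is the theorem of~\cite{source}, with the same hypotheses and conclusion. Writing the perturbations additively merges their single-layer reduction and their hybrid step into one identity. The proof uses no lemma and no claim about recovery.
\item \textbf{Independence cannot be dropped.} With two or more chained layers, the conclusion fails whenever the spike is at least comparable to the dither, which is how the attack is calibrated (Theorem~\ref{thm:chain}). The step we omit therefore cannot be repaired.
\item \textbf{A guarantee without Sparse PCA.} For one layer, few classes, sparsity exponent below $1/2$, and a well-spread secret, the attack algorithm is undetectable in total variation. The same holds at any constant depth, for a smaller range of spike strengths, if all hidden columns are dithered (Theorem~\ref{thm:stat}).
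\end{itemize}

\smallskip
\noindent The first result is independent of the other two, which describe its scope.

\section{Related Work}

\subsection{Provably Undetectable Backdoors}
Hiding a backdoor in a sparse covariance spike is due to Goldwasser et al.~\cite{gkvz}. The dithered reference model, the embedding of Sparse PCA samples as weight offsets, and the layer-by-layer hybrids are due to Choudhary et al.~\cite{source}. Our proof of Theorem~\ref{thm:main} keeps these ideas and removes the rest. The hybrid method itself goes back to Goldwasser and Micali~\cite{gm}.

Other constructions make different trade-offs. Kalavasis et al.~\cite{kalavasis} rely on obfuscation. Eggen et al.~\cite{eggen} plant spikes along learned directions and conjecture that they are undetectable. They also point out that the reference distribution of~\cite{source} does not arise from ordinary training. Bogdanov, Rosen, and Vafa~\cite{brv} obtain statistical undetectability by a second-moment argument, for a different backdoor in networks with a frozen Gaussian first layer. We are not aware of an earlier detector for the chained attack.

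\subsection{Detection of Sparse Signals}
Evidence that Sparse PCA is hard comes from reductions from Planted Clique~\cite{br, bb19}. Brennan and Bresler~\cite{bb20} study planted problems whose secret is partly leaked, and Theorem~\ref{thm:chain} exhibits a leak that destroys hardness. Bounding a likelihood ratio by the overlap of two random supports is a classical method~\cite{ingster, abdl}. Lemma~\ref{lem:overlap} is an instance of it, which we prove for completeness.

\section{Preliminaries}

We fix the model and the hardness assumption. Table~\ref{tab:notation} lists the symbols.

\begin{table}[ht]
\centering
\caption{Notation for layer $i$}
\label{tab:notation}
\begin{tabular}{@{}cl@{}}
\toprule
\textbf{Symbol} & \textbf{Description} \\
\midrule
$W_i,\ d_i$ & Base weight matrix and input dimension. \\
$\I_i,\ m_i$ & Set of perturbed columns and its size. \\
$s_i,\ k_i$ & Secret direction and its sparsity $k_i=\lfloor d_i^\alpha\rfloor$. \\
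$\tau_i,\ \sigma_i,\ \theta_i$ & Dither scale, spike scale, and $\theta_i=\sigma_i^2/\tau_i^2$. \\
$Z_i,\ g_i$ & Standard Gaussian matrix and vector. \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Model Architecture}
A classifier consists of an encoder followed by a constant number $L$ of fully connected layers $W_i\in\R^{d_i\times d_{i+1}}$. The encoder is never modified, so we identify a model with its tuple of weight matrices and add perturbations to it entrywise. Limits are taken as the security parameter $\lambda\to\infty$. The widths $d_1,\dots,d_L$ are $\lambda^{\Theta(1)}$, and the model has size polynomial in $\lambda$.

\subsection{Sparse PCA}
The \emph{advantage} of an algorithm $\G$ on random variables $X,X'$ is
\[
\Adv_\G(X,X')=\bigl|\Pr[\G(X)=1]-\Pr[\G(X')=1]\bigr|.
\]
Let $Z\in\R^{d\times t}$ and $g\in\R^t$ be standard Gaussian, let $v\in\R^d$ be a random $k$-sparse unit vector, and take all three independent. Given $v$, the columns of $Z+\sqrt\theta\,vg^\top$ are i.i.d.\ $\mathcal N(0,I_d+\theta vv^\top)$. The hardness assumption of~\cite{source} therefore takes the following form.

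\begin{assumption}[{Sparse PCA Detection Hardness~\cite[Assumption~1]{source}}]
\label{assm:spca}
Let $k=\lfloor d^\alpha\rfloor$ with $0<\alpha\le 1/2$, and let $\theta=o\bigl(k\sqrt{(\log d)/t}\bigr)$. Then every PPT algorithm $\mathcal B$ has
\[
\Adv_{\mathcal B}\bigl(Z+\sqrt\theta\,vg^\top,\ Z\bigr)=o(1).
\]
\end{assumption}

\noindent In~\cite{source}, both $v$ and the backdoor directions are called ``unknown'' and no law is specified. We allow any efficiently samplable law $\mu_d$, used for both. The assumption is needed only at the $L$ parameter settings $(d,t,\theta)=(d_i,m_i,\theta_i)$. Section~\ref{sec:discussion} treats other readings of ``unknown.''

\section{Attack Formalization}

We define the weight distributions in the main theorem, then those produced by the attack algorithm, and then the defender.

\subsection{Weight Distributions}

\begin{definition}[{\textbf{Reference and Backdoored Models}~\cite[Definition~6.4]{source}}]
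\label{def:models}
Fix a base model $f$ and, in each layer $i$, a set $\I_i$ of $m_i$ columns. Let $Z_i\in\R^{d_i\times m_i}$ and $g_i\in\R^{m_i}$ be standard Gaussian, and let $s_i\sim\mu_{d_i}$. Put $S_i=\sigma_i s_ig_i^\top$ and
\[
f'=f+\sum_{i=1}^L\tau_iZ_i,\qquad \tilde f=f'+\sum_{i=1}^L S_i,
\]
where a matrix with index $i$ is added to the columns $\I_i$ of layer $i$. The layers are \emph{perturbed independently} if all the $Z_i$, $g_i$, and $s_i$ are mutually independent.
\end{definition}

\noindent In the notation of~\cite{source}, the columns of $\tau_iZ_i$ are the dithers $\eta_i^{(j)}$, and the entries of $\sigma_ig_i$ are the coefficients $\xi_i^{(j)}$.

\subsection{The Chained Attack}

\begin{definition}[{\textbf{Chained Attack}~\cite[Algorithms~1, 3, and~4]{source}}]
\label{def:chain}
Fix a constant $c\ge1$, a target class, and $\I_L$. Draw $s_1$, all $Z_i$ and $g_i$, and the sets $\I_1,\dots,\I_{L-1}$ independently, with $\I_i$ uniform among sets of size $m_i=\lfloor ck_{i+1}\rfloor$. Index $g_i$ by $\I_i$. Form $f'$ and $\tilde f$ as above, with two changes.
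\begin{enumerate}[leftmargin=*, nosep]
\item For $i<L$, take the $k_{i+1}$ largest entries of $g_i$ and keep the positive ones. Let $s_{i+1}$ be the indicator of their positions, scaled to unit norm (or $0$ if there are none).
\item Before forming $S_L$, permute the entries of $g_L$ by a rule that may depend on $g_L$, $s_L$, $f$, the target class, and fresh coins.
\end{enumerate}
\end{definition}

\noindent The second item includes giving the largest coefficient to the target class, as well as the competitor suppression of~\cite[Appendix~D.2]{source}.

\subsection{Threat Model}
The defender sees every weight of either $\tilde f$ or $f'$ and must say which. Its advantage in the security game of~\cite{source} equals $\Adv_\G(\tilde f,f')$. As in the proof there, algorithms may use exact Gaussian samples and know the fixed data, including the base weights. Formally, these data are either computable from $\lambda$ in polynomial time or given as advice, with the same convention in Assumption~\ref{assm:spca}.

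\section{Theoretical Analysis}

We prove the main theorem in Section~\ref{sec:main}. Sections~\ref{sec:chain} and~\ref{sec:stat} turn to the chained attack.

\subsection{Undetectability}
\label{sec:main}

\begin{theorem}[{\textbf{Hardness of Detection}~\cite[Theorem~6.5]{source}}]
\label{thm:main}
Let $f'$ and $\tilde f$ be as in Definition~\ref{def:models}, with a constant number $L$ of independently perturbed layers and $\theta_i=o\bigl(k_i\sqrt{(\log d_i)/m_i}\bigr)$ for each $i$. Under Assumption~\ref{assm:spca}, every PPT algorithm $\G$ has $\Adv_\G(\tilde f,f')=o(1)$.
\end{theorem}

\begin{proof}
Put $H_i=f'+S_1+\dots+S_i$ and $R_i=H_{i-1}-\tau_iZ_i$. Then
\begin{equation}
\label{eq:identity}
H_{i-1}=R_i+\tau_iZ_i,\qquad
H_i=R_i+\tau_i\bigl(Z_i+\sqrt{\theta_i}\,s_ig_i^\top\bigr).
\end{equation}
The model $R_i$ involves only the randomness of the other layers, so it is independent of $(Z_i,s_i,g_i)$. Hence the PPT algorithm ``on input $Y$, sample $R_i$ and return $\G(R_i+\tau_iY)$'' has advantage exactly $\Adv_\G(H_i,H_{i-1})$ for Sparse PCA with parameters $(d_i,m_i,\theta_i)$. By Assumption~\ref{assm:spca}, this is $o(1)$. Since $H_0=f'$ and $H_L=\tilde f$, summing over $i$ gives $\Adv_\G(\tilde f,f')=o(1)$.
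\end{proof}

\head{Remark.} Independence is used once: it lets the reduction sample $R_i$ without knowing the secret in its input. For chained layers, the proof in~\cite{source} argues instead that $s_i$ is hard to recover from the earlier layers. This does not let the reduction sample those layers consistently with $s_i$. Nor does a detector need $s_i$ itself, since a vector correlated with it is enough.

\subsection{Detectability of Chained Layers}
\label{sec:chain}

In the chained attack, the columns that changed in one layer supply such a vector for the next.

\begin{theorem}[\textbf{Chaining Leaks the Direction}]
\label{thm:chain}
Consider the chained attack and fix a layer $2\le i\le L$. There is a polynomial-time algorithm $\G$ such that $\Adv_\G(\tilde f,f')=\Omega(1)$ if $\theta_i\sqrt{m_i}=\Omega(1)$, and $\Adv_\G(\tilde f,f')\to1$ if $\theta_i\sqrt{m_i}\to\infty$.
\end{theorem}

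\begin{proof}[\textbf{Proof Sketch}]
Comparison with the base weights reveals $\I_{i-1}$. The support of $s_i$ fills a constant fraction of this set, so the normalized indicator $u$ of $\I_{i-1}$ has $\langle u,s_i\rangle^2=\Omega(1)$. The spike then multiplies the variance of layer $i$ along $u$ by $1+\Omega(\theta_i)$, which a $\chi^2$ test detects.
\end{proof}
\noindent The complete proof is in Appendix~\ref{app:chain}.

\head{Implications.} The attack is calibrated so that $\theta_i=\Omega(1)$~\cite[Section~5.1]{source}, so Theorem~\ref{thm:chain} applies whenever $L\ge2$. For example, take $L=2$, $d_1=d_2=d$, $\alpha=1/4$, $c=2$, ten classes, and $\theta_1=\theta_2=\log d$. These parameters lie in the range of Theorem~\ref{thm:main}, yet the chained attack is detected with advantage tending to $1$.

\subsection{Undetectability without Sparse PCA}
\label{sec:stat}

The leak disappears if there is no hidden layer, or if dither on all columns conceals the sets $\I_i$.

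\begin{theorem}[\textbf{Statistical Undetectability}]
\label{thm:stat}
Fix $\alpha<1/2$. Consider the chained attack, with the dither in layers $1,\dots,L-1$ applied to every column of both $f'$ and $\tilde f$. Suppose that $s_1$ is supported in a uniformly random $k_1$-set and that $\|s_1\|_\infty^2=O(1/k_1)$. If $\theta_im_i=o(k_i\log d_i)$ for each $i$, then the laws of the two models satisfy $\TV(\tilde f,f')=o(1)$.
\end{theorem}

\begin{proof}[\textbf{Proof Sketch}]
Remove the spikes from the first layer to the last. Once the earlier spikes are gone, no other layer carries information about $s_i$. The spike $S_i/\tau_i$ then lies in $k_i$ uniformly random rows, each of squared norm $o(\log d_i)$, and a second-moment bound shows that the dither hides it.
\end{proof}
\noindent The complete proof is in Appendix~\ref{app:stat}.

\head{Implications.} For $L=1$ the attack is unmodified. If also $m_1=O(\log d_1)$, as for any fixed number of classes, then Theorem~\ref{thm:stat} covers every $\theta_1$ allowed by Theorem~\ref{thm:main}. It does so against unbounded detectors and for every rule that assigns coefficients to classes. For hidden layers of common width $d$, it allows $\theta_i=o(\log d)$, which still includes spikes larger than the dither.

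\section{Discussion and Limitations}
\label{sec:discussion}

\noindent\textbf{Other readings of the assumption.} ``Unknown $v$'' could mean that each test fails for \emph{some} $v$. The proof of Theorem~\ref{thm:main} then gives the matching conclusion for tests with advice: choose $s_1,s_2,\dots$ in turn, since $R_i$ involves only the earlier directions. It could also mean that each test fails for \emph{every} $v$. That version implies ours by averaging, but it is false, because a test can measure the variance along one fixed $v$.

\head{The endpoint $\alpha=1/2$.} Here the range of Assumption~\ref{assm:spca} is too wide. It permits $t=d$ and $\theta=(\log d)^{1/4}$, where the spike shifts the mean of the squared Frobenius norm by $d\theta$ while the standard deviation stays $O(d)$. Our proof does not exploit this. It uses hardness only at the layers' own parameters, so it remains valid under any narrower assumption that covers them.

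\head{What the results do not cover.} Theorem~\ref{thm:main} concerns weight distributions. It does not say that independent layers relay a trigger. Whether $f'$ is functionally clean is a separate question~\cite[Lemmas~6.2 and~6.3]{source}, and dithering all columns would require a new calibration for it. The detector of Theorem~\ref{thm:chain} needs the base weights, so it says nothing about a defender who lacks them. We do not analyze the change-of-basis variant used in the experiments of~\cite{source}.

\section{Conclusion and Future Work}

The undetectability theorem for Sparse Backdoor follows from the identity~\eqref{eq:identity} and independence of the layers. Without independence it fails for the multi-layer attack algorithm. Dithering every hidden column restores undetectability when $\theta_im_i=o(k_i\log d_i)$. We leave open whether Sparse PCA hardness extends this repair to the whole range of Theorem~\ref{thm:main}.

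\appendix
\section{Proofs of the Remaining Results}

Both proofs use the size of the support of $s_i$ for $i\ge2$. It equals $\min(k_i,N)$, where $N\sim\mathrm{Bin}(m_{i-1},1/2)$ counts the positive entries of $g_{i-1}$. Put $\rho=\min(1/c,1/3)$. Since $k_i\le m_{i-1}\le ck_i$ and $k_i\to\infty$, Chebyshev's inequality gives
\begin{equation}
\label{eq:support}
\Pr\bigl[\,\|s_i\|_0\ge\rho\,m_{i-1}\,\bigr]=1-o(1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:chain} (Chaining Leaks the Direction)}
\label{app:chain}

\begin{proof}
Write $m=m_i$ and $b=\sqrt{1+\rho\theta_i}$, and let $X_m$ have the law of $\chi^2_m/m$.

\head{Step 1: The test.} Almost surely, $\I_{i-1}$ and $\I_i$ are exactly the columns of their layers that differ from the base weights. Let $u=\mathbf 1_{\I_{i-1}}/\sqrt{m_{i-1}}\in\R^{d_i}$, and let $Y\in\R^{d_i\times m}$ be the change in the columns $\I_i$ of layer $i$, divided by $\tau_i$. The test outputs $1$ when $X:=\|Y^\top u\|_2^2/m$ exceeds $b$.

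\head{Step 2: The law of the statistic.} Condition on the column sets and on $s_i$. The vector $z=Z_i^\top u$ is standard Gaussian. Under $f'$ we have $Y^\top u=z$, so $X$ has the law of $X_m$. Under $\tilde f$ we have
\[
Y^\top u=z+\sqrt{\theta_i}\,\langle u,s_i\rangle\,g_i,
\]
with $g_i$ permuted if $i=L$. The permutation does not affect the law of the norm, because $z$ is exchangeable and independent of the pair consisting of $g_i$ and the permutation. So $X$ has the law of $(1+\theta_i\langle u,s_i\rangle^2)X_m$. Moreover $\langle u,s_i\rangle^2=\|s_i\|_0/m_{i-1}$. By~\eqref{eq:support}, the factor multiplying $X_m$ is at least $b^2$ with probability $1-o(1)$. Therefore
\[
\Adv_\G(\tilde f,f')\ \ge\ \Pr[\,1/b<X_m<b\,]-o(1).
\]

\head{Step 3: A bound uniform in $m$.} Let $U_n=\sqrt n\log X_n$ and $\phi(x)=\inf_{n\ge1}\Pr[|U_n|<x]$. Each $U_n$ has an everywhere positive density. By the central limit theorem and the delta method, $U_n$ converges in law to $\mathcal N(0,2)$. Hence $\phi(x)>0$ for $x>0$, and $\phi(x)\to1$ as $x\to\infty$. Bernoulli's inequality gives $\sqrt m\log b\ge\frac12\log(1+\rho\theta_i\sqrt m)$, so
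\[
\Adv_\G(\tilde f,f')\ \ge\ \phi\Bigl(\tfrac12\log\bigl(1+\rho\theta_i\sqrt m\bigr)\Bigr)-o(1).
\]
Both claims follow because $\phi$ is nondecreasing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat} (Statistical Undetectability)}
\label{app:stat}

\begin{lemma}[{\textbf{Overlap Bound}, cf.~\cite{ingster, abdl}}]
\label{lem:overlap}
Let $T$ be a uniformly random $k$-subset of $[d]$. Let $M$ be a random $d\times n$ matrix whose rows vanish outside $T$ and have squared norm at most $\ell$. If $Z$ is a standard Gaussian matrix independent of $(T,M)$, then
\[
4\,\TV(Z+M,Z)^2\le\exp(e^\ell k^2/d)-1.
\]
\end{lemma}

\begin{proof}
The likelihood ratio is $\Lambda(Y)=\E_M\exp(\langle M,Y\rangle-\|M\|_F^2/2)$. By Cauchy--Schwarz, $4\,\TV^2=(\E|\Lambda(Z)-1|)^2\le\E\Lambda(Z)^2-1$. Let $(T',M')$ be an independent copy of $(T,M)$. Integrating over $Z$, and using $\Pr[A\subseteq T']\le(k/d)^{|A|}$, we get
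\begin{align*}
\E\Lambda(Z)^2=\E e^{\langle M,M'\rangle}
&\le\E e^{\ell|T\cap T'|}
\le\E\sum_{A\subseteq T}e^{\ell|A|}\,\mathbf 1\{A\subseteq T'\}\\
&\le(1+e^\ell k/d)^k\le\exp(e^\ell k^2/d).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Put $K_i=f'+S_i+\dots+S_L$, so that $K_1=\tilde f$ and $K_{L+1}=f'$. It suffices to show $\TV(K_i,K_{i+1})=o(1)$ for each $i$.

\head{Step 1: Isolating layer $i$.} Condition on the dither outside layer $i$, on $\I_j$ and the unpermuted $g_j$ for all $j\ge i$, and on the coins of the final permutation. This fixes every layer other than $i$, at the same value in $K_i$ and $K_{i+1}$. Indeed, the earlier layers carry only dither, on all their columns, and each later direction $s_j$ is determined by $(\I_{j-1},g_{j-1})$. After subtracting the base weights and dividing by $\tau_i$, the dithered columns of layer $i$ are $Z+M$ in $K_i$ and $Z$ in $K_{i+1}$. Here $M=S_i/\tau_i$, and $Z$ is an independent standard Gaussian matrix.

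\head{Step 2: The support is uniform.} For $i=1$, the rows of $M$ vanish outside a uniformly random $k_1$-set by hypothesis. For $i\ge2$, they vanish outside the positions of the $k_i$ largest entries of $g_{i-1}$. These form a uniformly random $k_i$-set because $\I_{i-1}$ is uniform. In both cases the set is independent of the conditioning.

\head{Step 3: The rows are short.} Each row of $M$ has squared norm at most $\theta_i\|g_i\|_2^2\|s_i\|_\infty^2$, however $g_i$ is permuted. With probability $1-o(1)$ we have $\|s_i\|_\infty^2=O(1/k_i)$, by hypothesis or by~\eqref{eq:support}. Also $\E[\theta_i\|g_i\|_2^2]=\theta_im_i=o(k_i\log d_i)$. By Markov's inequality, with overall probability $1-o(1)$ all rows have squared norm at most $\ell=(\frac12-\alpha)\log d_i$. Replace $M$ by $0$ when this fails, at a cost of $o(1)$ in total variation. Applying Lemma~\ref{lem:overlap} conditionally and averaging gives
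\[
\TV(K_i,K_{i+1})\le o(1)+\tfrac12\Bigl(\exp\bigl(d_i^{\,\alpha-1/2}\bigr)-1\Bigr)^{1/2}=o(1).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{abdl}
L.~Addario-Berry, N.~Broutin, L.~Devroye, and G.~Lugosi.
On combinatorial testing problems.
\emph{Annals of Statistics}, 38(5), 2010.

\bibitem{br}
Q.~Berthet and P.~Rigollet.
Complexity theoretic lower bounds for sparse principal component detection.
In \emph{COLT}, 2013.

\bibitem{brv}
A.~Bogdanov, A.~Rosen, and N.~Vafa.
Statistically undetectable backdoors in deep neural networks.
In \emph{ICML}, 2026. arXiv:2607.09532.

\bibitem{bb19}
M.~Brennan and G.~Bresler.
Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness.
In \emph{COLT}, 2019.

\bibitem{bb20}
M.~Brennan and G.~Bresler.
Reducibility and statistical-computational gaps from secret leakage.
In \emph{COLT}, 2020.

\bibitem{source}
S.~Choudhary, A.~S.~Patlan, N.~Palumbo, A.~Hooda, K.~Fawaz, and S.~Jha.
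Undetectable backdoors in model parameters: Hiding sparse secrets in high dimensions.
arXiv:2605.04209, 2026.

\bibitem{eggen}
M.~Eggen, E.~Reiestad, K.~Gj{\o}steen, and I.~Str\"umke.
Backdoor channels hidden in latent space: Extending cryptographic undetectability to modern neural networks.
arXiv:2605.13214, 2026.

\bibitem{gkvz}
S.~Goldwasser, M.~P.~Kim, V.~Vaikuntanathan, and O.~Zamir.
Planting undetectable backdoors in machine learning models.
In \emph{FOCS}, 2022.

\bibitem{gm}
S.~Goldwasser and S.~Micali.
Probabilistic encryption.
\emph{Journal of Computer and System Sciences}, 28(2), 1984.

\bibitem{badnets}
T.~Gu, B.~Dolan-Gavitt, and S.~Garg.
BadNets: Identifying vulnerabilities in the machine learning model supply chain.
arXiv:1708.06733, 2017.

\bibitem{handcrafted}
S.~Hong, N.~Carlini, and A.~Kurakin.
Handcrafted backdoors in deep neural networks.
In \emph{NeurIPS}, 2022.

\bibitem{ingster}
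Yu.~I.~Ingster and I.~A.~Suslina.
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
Springer, 2003.

\bibitem{kalavasis}
A.~Kalavasis, A.~Karbasi, A.~Oikonomou, K.~Sotiraki, G.~Velegkas, and M.~Zampetakis.
Injecting undetectable backdoors in obfuscated neural networks and language models.
In \emph{NeurIPS}, 2024.

\end{thebibliography}
\end{document}
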